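# ARBITRARY MEASURABLE ARCS OF OPTIMAL CONTROLS IN NEUTRAL TYPE PROBLEMS WITH POLYNOMIAL DATA AND INCOMMENSURABLE DELAYS

Claude

*Autonomous unpublished manuscript*

Let $0<\omega<1$, $t_1>1$, $V=[-1,1]$, and let $U$ be a compact convex subset of a Euclidean space. Let $A(v)$ be an $n\times n$ matrix whose entries are polynomials in a scalar $v$, and let $B,C,D,G,H$ be constant matrices of matching sizes. A control is a pair of measurable functions $u:[0,t_1]\to U$, $v:[1,t_1]\to V$. Functions that agree almost everywhere are identified, and a component that does not enter the equation is omitted.

Given $x_0\in\mathbb R^n$, consider the neutral equation
$$
\dot x(t)=A(v(t))\dot x(t-1)+Bx(t)+Cx(t-\omega)+Du(t),\qquad t\in[0,t_1],\tag{1}
$$
the discontinuous initial condition
$$
x(t)=0\quad(t<0),\qquad x(0)=x_0,\tag{2}
$$
and the functional
$$
I=|Gx(t_1)|^2+\int_0^{t_1}|Hx(t)|^2\,dt.\tag{3}
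$$

**Definition 1.** A solution is a function that satisfies (2), is absolutely continuous on $[0,t_1]$, and satisfies (1) almost everywhere, the neutral term being zero for $t<1$. By the method of steps, each control has exactly one solution.

**Definition 2.** A control is optimal if it minimizes (3). The problem is well posed if it has a unique optimal control and every minimizing sequence converges to that control in $L^2$.

Once the integral in (3) is made an extra coordinate, this is a special case of Gorgodze's problem [1], with $\eta(t)=t-1$, $\tau(t)=t-\omega$ and $M=\{0\}$. The theorems of [1] assume that the optimal $v$ is piecewise continuous and that the right-hand side has one-sided limits at certain moments. For ordinary equations with analytic data such assumptions can fail, but some optimal control is still analytic on an open dense set of times [3, 4].

We ask how much of this regularity survives when the state delay and the neutral delay are incommensurable. On a whole interval of length one, nothing beyond measurability survives, even for one fixed polynomial system.

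**Theorem 1.** *There exist integer matrices $A_0,A_1,B,C,G,H$ such that the problem (1)–(3) with*
$$
A(v)=A_0+vA_1,\qquad D=0,\qquad t_1=21
$$
*has the following property. For every irrational $\omega\in(0,1)$ and every measurable $y^*:[0,1]\to[-1,1]$ there is an initial vector $x_0$ for which an optimal control $\tilde v$ exists, is unique, and satisfies*
$$
\tilde v(1+\theta)=y^*(\theta)\quad\text{for almost all }\theta\in[0,1].
$$
*For a given $\omega$, only one coordinate of $x_0$ depends on $y^*$.*

**Theorem 2.** *There exist integer matrices $A_0,A_1,A_2,B,C,G,H$ such that the problem (1)–(3) with*
$$
A(v)=A_0+vA_1+v^2A_2,\qquad D=0,\qquad t_1=21
$$
*has the following property. For every irrational $\omega\in(0,1)$ and every measurable $y^*:[0,1]\to[-1,1]$ there is an $x_0$ for which the problem is well posed and $\tilde v(1+\theta)=y^*(\theta)$ for almost all $\theta\in[0,1]$.*

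**Theorem 3.** *There exist constant integer matrices $A,B,C,D,G,H$ and a compact convex semialgebraic set $U\subset\mathbb R^{41}$ such that the convex problem (1)–(3) with $t_1=2$ has the following property. For every irrational $\omega\in(0,1)$ and every measurable $y^*:[0,1]\to[-1,1]$ there is an $x_0$ for which an optimal control $\tilde u$ exists and is unique, and its coordinate $\tilde u^1$ equals $y^*$ almost everywhere on $[0,1]$.*

For example, let $y^*$ take each of the values $\pm1$ on a set of positive measure in every interval. Then the optimal control in Theorem 1 has no one-sided limit at any point of $(1,2)$, however it is altered on a null set. Theorem 2 shows that such behaviour can be forced on the limit of every minimizing sequence. Theorem 3 shows that it occurs for a linear equation with a convex cost.

In all three theorems the minimum of $I$ is zero. The initial and final moments may therefore be left free, as in [1], by adding their squared deviations from $0$ and $t_1$ to the functional. The dimension $n$ is large, and no claim is made about generic data.

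For the proofs, fix $\omega$ and $y^*$. Writing $\{\cdot\}$ for the fractional part, put
$$
S\theta=\{\theta-\omega\},\qquad \theta_j=\{j\omega\},\qquad T(\lambda)=2\lambda^2-1,\qquad Y^*(\theta)=\int_0^\theta y^*(s)\,ds.
$$
The map $S$ preserves Lebesgue measure on $[0,1)$. A single real number will store the results of countably many comparisons that determine $Y^*$. The rotation $S$ will carry the $j$-th result to a set of positive measure next to $\theta_j$, where it is checked.

**Lemma 1.** *Put $d^*(\theta)=\inf_{j\ge0}2^jS^j\theta$. Up to a null set, $[0,1)$ is a disjoint union of measurable sets $E_0,E_1,\dots$ such that, for every $j\ge0$:*

(a) *$d^*=\theta<2d^*\circ S$ on $E_0$, $\ d^*=2d^*\circ S<\theta$ on $E_{j+1}$, and $S(E_{j+1})\subset E_j$;*

(b) *$\theta-\theta_j=2^{-j}d^*(\theta)$ on $E_j$;*

(c) *$E_j\cap(\theta_j,\theta_j+\varepsilon)$ has positive measure for every $\varepsilon>0$.*

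**Proof.** The set where $2^jS^j\theta\le j$ has measure at most $j2^{-j}$. By the Borel–Cantelli lemma, $2^jS^j\theta\to\infty$ for almost all $\theta$. Two terms of this sequence are piecewise linear in $\theta$ with different slopes, so they coincide at only finitely many points.

Keep only those $\theta$ for which the terms are pairwise distinct and tend to infinity. This set has full measure and is mapped into itself by $S$. Let $E_j$ be its part on which the least term has index $j$. Since $2d^*(S\theta)=\min_{j\ge1}2^jS^j\theta$, we obtain (a).

On $E_j$ the number $\delta=S^j\theta$ satisfies $\delta=2^{-j}d^*(\theta)\le\theta$. Thus $\theta-\delta$ lies in $[0,1)$ and is congruent to $j\omega$ modulo $1$. This proves (b).

For (c), take $\varepsilon$ small and $\theta=\theta_j+\delta$ with $0<\delta<\varepsilon$. The $j$-th term is then $2^j\delta<2^j\varepsilon$. For each of the finitely many indices $i\le j+1$, $i\ne j$, the number $S^i\theta$ is close to $\{(j-i)\omega\}$, which is positive because $\omega$ is irrational. Hence $2^iS^i\theta>2^j\varepsilon$ for these $i$. The set where $2^iS^i\theta\le2^j\varepsilon$ for some $i\ge j+2$ has measure at most
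$$
\sum_{i\ge j+2}2^{j-i}\varepsilon=\varepsilon/2.
$$
So at least half of $(\theta_j,\theta_j+\varepsilon)$ belongs to $E_j$. ∎

**Lemma 2.** *There are numbers $a_0,r_0\in V$, with $a_0$ depending only on $\omega$, that have the following property. Put $a_j=T^ja_0$, $r_j=T^jr_0$, and define $a^*=a_j$, $r^*=r_j$ on $E_j$. Then a continuous function $Y:[0,1]\to V$ satisfies*
$$
r^*(Y-a^*)+d^*\ge0\quad\text{almost everywhere}
$$
*if and only if $Y=Y^*$.*

**Proof.** Since $T^j\cos\phi=\cos2^j\phi$, every nondegenerate subinterval of $V$ is mapped onto $V$ by $T^j$ for all large $j$. Also, $\theta_j$ visits every subinterval of $[0,1]$ infinitely often. Hence, for each open rectangle in $[0,1]\times V$, the numbers $a_0$ for which some $(\theta_j,T^ja_0)$ lies in the rectangle form an open dense set. By Baire's theorem we can choose $a_0$ so that the sequence $(\theta_j,a_j)$ is dense in $[0,1]\times V$.

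Put $\sigma_j=1$ if $Y^*(\theta_j)\ge a_j$, and $\sigma_j=-1$ otherwise. The map $T$ sends each of $[-1,0]$ and $[0,1]$ onto $V$. The nested compact sets
$$
\{\lambda\in V:\ \sigma_iT^i\lambda\ge0\ \text{ for } i\le j\}
$$
are therefore nonempty. Choose $r_0$ in their intersection. Then
$$
r_j\big(Y^*(\theta_j)-a_j\big)\ge0\qquad(j\ge0).
$$
Moreover, $r_j=0$ for at most one $j$, because the orbit of $0$ is $0,-1,1,1,\dots$

The function $Y^*$ is 1-Lipschitz. By Lemma 1(b), on $E_j$ we have
$$
r_j\big(Y^*(\theta)-a_j\big)\ge-|\theta-\theta_j|\ge-d^*(\theta).
$$
Thus $Y^*$ satisfies the inequality.

Conversely, suppose that $Y$ satisfies it. By Lemma 1(c), we can let $\theta\to\theta_j$ through points of $E_j$ at which it holds. By Lemma 1(b), $d^*(\theta)\to0$ along these points. Hence $r_j(Y(\theta_j)-a_j)\ge0$ for all $j$.

If $Y\ne Y^*$, the region strictly between the two graphs is open and nonempty. It contains infinitely many of the points $(\theta_j,a_j)$, hence one with $r_j\ne0$. For this $j$ the numbers $r_j(Y(\theta_j)-a_j)$ and $r_j(Y^*(\theta_j)-a_j)$ are nonzero and have opposite signs, a contradiction. ∎

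Next we express the construction by finitely many relations for a measurable function $z=(z_1,\dots,z_{20}):[0,1]\to V^{20}$. Its coordinates are named, in order,
$$
y,\ \vartheta,\ W,\ \rho,\ \alpha,\ b,\quad d,\ d^+,\ d^-,\quad r,\ r^+,\ r^-,\ \hat r,\quad a,\ a^+,\ a^-,\ \hat a,\quad p_1,\ p_2,\ p_3.
$$
The algebraic relations are
$$
\begin{gathered}
d=b\vartheta+2(1-b)(d^++d^-),\\
\hat r=r^++r^-,\qquad r=b\rho+(1-b)\big(2\hat r(r^++r^-)-1\big),\\
\hat a=a^++a^-,\qquad a=b\alpha+(1-b)\big(2\hat a(a^++a^-)-1\big),\\
\vartheta-d=2(1+p_1),\qquad 2(d^++d^-)-d=2(1+p_2),\\
r(W-a)+d=2(1+p_3).
\end{gathered}\tag{4}
$$
Write them as $P_1(z)=\dots=P_8(z)=0$. Each $P_\nu$ has integer coefficients and degree at most one in each variable. Since $p_i\ge-1$, the last three relations force their left sides to be nonnegative.

Let $\chi^+$ and $\chi^-$ be the indicators of $[\omega,1)$ and $[0,\omega)$, and let $m=\int_0^1d^*\,d\theta$. The linear relations are
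$$
\vartheta(\theta)=\theta,\qquad \rho(\theta)=r_0,\qquad \alpha(\theta)=a_0,\qquad W(\theta)=\int_0^\theta y(s)\,ds,\tag{5}
$$
$$
w^\pm=\chi^\pm\cdot(w\circ S)\qquad(w=d,r,a),\tag{6}
$$
$$
\int_0^1d(\theta)\,d\theta=m.\tag{7}
$$

The system (4)–(7) has a solution $z^*$. Take $y=y^*$, $d=d^*$, $r=r^*$, $a=a^*$, and let $b$ be the indicator of $E_0$. Define the remaining coordinates by (5), (6) and the equations for $\hat r,\hat a,p_1,p_2,p_3$. The equations for $d,r,a$ then hold by Lemma 1(a). By Lemmas 1 and 2, the left sides of the last three equations in (4) lie in $[0,3]$, so $p_i\in V$.

With $\beta_i=\int_0^1(z_i^*)^2\,d\theta$, the function $z^*$ also satisfies
$$
(w^\pm)^2=\chi^\pm\cdot(w^2\circ S)\qquad(w=r,a),\tag{8}
$$
$$
\int_0^1z_i^2\,d\theta=\beta_i\qquad(i=1,\dots,20).\tag{9}
$$
By the discrepancy in a relation we mean the difference of its two sides.

**Lemma 3.** (a) *Let $z^k:[0,1]\to V^{20}$ be measurable. Suppose that the discrepancies tend to zero strongly in $L^2$ in (4), weakly in $L^2$ in (5), (6), (8), and as numbers in (7), (9). Then $z^k\to z^*$ in $L^2$.*

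(b) *The function $z^*$ is the only solution of (4)–(7) with values in $V^{20}$.*

**Proof.** (a) It suffices to treat a weakly convergent subsequence. We denote weak limits by a bar and omit the index $k$. All functions are uniformly bounded, so strong convergence is the same as convergence in measure. By (9), a coordinate whose weak limit is the corresponding coordinate of $z^*$ converges strongly. In view of (5), this applies to $\vartheta,\rho,\alpha$.

Composition with $S$ is weakly continuous. The equations containing $p_1,p_2$, together with (6), give
$$
\bar d\le\theta,\qquad \bar d\le2\,\bar d\circ S\qquad\text{almost everywhere}.
$$
Iteration yields $\bar d\le2^jS^j\theta$ for every $j$, that is, $\bar d\le d^*$. Now (7) gives $\bar d=d^*$. By (6) and (9), the coordinates $d,d^+,d^-$ converge strongly to those of $z^*$.

The first equation in (4) can be written as
$$
b\big(\vartheta-2(d^++d^-)\big)=d-2(d^++d^-).
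$$
The factor multiplying $b$ tends in measure to $\theta-2d^*\circ S$, which is nonzero almost everywhere by Lemma 1(a). Hence $b$ tends in measure to the indicator of $E_0$.

We show by induction that $r\to r_j$ strongly on $E_j$. For $j=0$ this follows from (4), because $b\to1$ and $\rho\to r_0$ on $E_0$. Suppose it holds for $j$. Since $S(E_{j+1})\subset E_j$, relations (6) and (8) give
$$
r^\pm\rightharpoonup\chi^\pm r_j,\qquad (r^\pm)^2\rightharpoonup(\chi^\pm r_j)^2\qquad\text{on }E_{j+1}.
$$
Thus $r^\pm\to\chi^\pm r_j$ strongly on $E_{j+1}$. As $b\to0$ there, (4) gives $\hat r\to r_j$ and $r\to2r_j^2-1=r_{j+1}$, which completes the induction.

Consequently $r\to r^*$ strongly on $[0,1]$. The coordinates $r^\pm$ then converge strongly to those of $z^*$ by (6) and (9), and $\hat r$ does so by (4). The same argument applies to $a,a^\pm,\hat a$.

By (5), $\bar W(\theta)=\int_0^\theta\bar y(s)\,ds$. Since $r,a,d$ converge strongly, we can pass to the weak limit in the last equation of (4). This gives
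$$
r^*(\bar W-a^*)+d^*\ge0\quad\text{almost everywhere}.
$$
By Lemma 2, $\bar W=Y^*$, and so $\bar y=y^*$. By (9), $y$ and $W$ converge strongly. Finally, the convergence of $p_1,p_2,p_3$ follows from (4).

(b) A solution of (6) satisfies (8). Apply the argument above to a constant sequence. Condition (9) was used only to pass from weak to strong convergence, and for a constant sequence this step is automatic. ∎

**Proof of Theorem 1.** We build (1) from scalar coordinates, each starting from zero unless stated otherwise. For every constant $c$ in the list $1,r_0,a_0,m$, introduce three coordinates by
$$
\dot\xi(t)=0,\qquad \dot\zeta(t)=\xi(t),\qquad \dot\pi(t)=\xi(t)-\dot\zeta(t-1),\qquad \xi(0)=c.
$$
By (2), $\dot\pi=c$ on $(0,1)$ and $\dot\pi=0$ afterwards.

Identify the control $v:[1,21]\to V$ with the function $z$ by setting
$$
z_i(\theta)=v(i+\theta),\qquad i=1,\dots,20.
$$
For a monomial $c\,z_1^{k_1}\cdots z_l^{k_l}$, let $e_0$ be the coordinate $\pi$ belonging to $c$. Introduce further coordinates by
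$$
\dot e_i(t)=v(t)^{k_i}\,\dot e_{i-1}(t-1),\qquad i=1,\dots,l.
$$
Then $\dot e_l$ vanishes outside $(l,l+1)$, and $\dot e_l(l+\theta)$ is the value of the monomial at $z(\theta)$.

Let $P(z_1,\dots,z_l)$ be a polynomial whose coefficients are integer combinations of the listed constants. Adding such coordinates, we obtain an integer linear form $[P]_l$ in the state that vanishes for $t\le l$ and satisfies
$$
\frac d{dt}[P]_l(t)=
\begin{cases}
P(z(t-l)),& l<t<l+1,\\
0,&\text{otherwise}.
\end{cases}
$$
The degree of $A(v)$ does not exceed the largest degree in a single variable among the polynomials used.

Put $N=20$, so that $t_1=N+1$. Take the following functions as the components of $Hx(t)$:
$$
[P_\nu]_N(t)\qquad(\nu=1,\dots,8),\tag{10}
$$
$$
\begin{gathered}
{}[\rho-r_0]_N(t),\qquad [\alpha-a_0]_N(t),\\
[\vartheta]_N(t)-\int_0^t[1]_N(s)\,ds,\qquad [W]_N(t)-\int_0^t[y]_N(s)\,ds,
\end{gathered}\tag{11}
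$$
$$
\int_0^t\Big([w^+]_{N-1}(s)+[w^-]_N(s)-[w]_{N-1}(s-\omega)\Big)\,ds\qquad(w=d,r,a).\tag{12}
$$
Each integral is one more coordinate obeying a linear equation. The forms in (12) are defined because $w$ and $w^\pm$ are among $z_1,\dots,z_{17}$. Finally, put
$$
Gx(t_1)=[d-m]_N(t_1).
$$
All matrices are integer and independent of $\omega$ and $y^*$, and $A(v)$ is affine. The only coordinate of $x_0$ that depends on $y^*$ is the one equal to $r_0$.

The functions (10) and (11) vanish for $t\le N$, and their derivatives at $N+\theta$ are the discrepancies in (4) and (5). The functions (12) and their first derivatives vanish for $t\le N-1$. Their second derivatives at $N-1+\theta$ and $N+\theta$ are, respectively,
$$
w^+(\theta)-\chi^+(\theta)w(S\theta),\qquad w^-(\theta)-\chi^-(\theta)w(S\theta).
$$
These are the discrepancies in (6). The number $Gx(t_1)$ is the discrepancy in (7).

Thus $I=0$ exactly when $z$ solves (4)–(7). By Lemma 3(b), this happens for $z=z^*$ and for no other control. Since $I\ge0$ and $z_1^*=y^*$, the theorem follows. ∎

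**Proof of Theorem 2.** Add $\beta_1,\dots,\beta_{20}$ to the list of constants and make three changes to the preceding construction:

1. Replace $P_\nu$ by $P_\nu^2$ in (10).
2. For $w=r,a$, add to $Hx$ the function (12) formed with $w^2,(w^\pm)^2$ in place of $w,w^\pm$.
3. Add to $Gx(t_1)$ the components $[z_i^2-\beta_i]_N(t_1)$, $i=1,\dots,20$.

Every polynomial used has degree at most two in each variable, so $A(v)$ has degree at most two. The control corresponding to $z^*$ still gives $I=0$.

Let $I(v^k)\to0$. The components of $Hx$ tend to zero in $L^2$, so their derivatives tend to zero as distributions. The derivatives identified above are uniformly bounded, and hence tend to zero weakly in $L^2$. Therefore the discrepancies in (5), (6), (8) tend weakly to zero, and so does $P_\nu(z^k)^2$. Integrating the latter over $[0,1]$ shows that $P_\nu(z^k)\to0$ strongly. The discrepancies in (7) and (9) are the components of $Gx(t_1)$, so they also tend to zero.

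Lemma 3(a) now gives $z^k\to z^*$ in $L^2$. Applied to a constant sequence, this also proves uniqueness. ∎

**Proof of Theorem 3.** Let $K$ be the set of points of $V^{20}$ that satisfy (4), and put
$$
\Phi(z)=(1,z_1,\dots,z_{20},z_1^2,\dots,z_{20}^2),\qquad U=\operatorname{conv}\big(\{0\}\cup\Phi(K)\big).
$$
The set $U$ does not depend on $\omega$ or $y^*$. It is compact, convex and semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg.

Write $u=(u^0,\dots,u^{40})$ and take $N=1$, $t_1=2$. For each constant $c$ listed in the proof of Theorem 2, let $[c]_0$ be its coordinate $\pi$. Introduce coordinates
$$
[z_i]_0(t)=\int_0^tu^i(s)\,ds,\qquad [z_i^2]_0(t)=\int_0^tu^{20+i}(s)\,ds.
$$
For each of these, define $[\,\cdot\,]_1$ by
$$
\frac d{dt}[\,\cdot\,]_1(t)=\Big(\frac d{dt}[\,\cdot\,]_0\Big)(t-1),
$$
and extend both brackets by linearity. Form $Gx$ and $Hx$ as in Theorem 2, but omit (10) and add to $Hx$ the component
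$$
\int_0^tu^0(s)\,ds-[1]_0(t).
$$
The resulting equation is linear, with constant integer matrices. The control equal to $\Phi(z^*)$ on $(0,1)$ and to $0$ on $(1,2)$ gives $I=0$.

Conversely, let $I(u)=0$. The added component forces $u^0=1$ on $(0,1)$ and $u^0=0$ on $(1,2)$. Hence $u=0$ on $(1,2)$, and $u(\theta)\in\operatorname{conv}\Phi(K)$ for almost all $\theta\in(0,1)$.

Divide $(0,1)$ into $k$ equal intervals. The mean of $u$ on each interval is a finite convex combination of points of $\Phi(K)$. So there is a step function $z^k$ with values in $K$ such that $\Phi(z^k)$ has the same means as $u$. Then $\Phi(z^k)\rightharpoonup u$ in $L^2(0,1)$.

The functions $z^k$ satisfy (4) exactly. The discrepancies in (5)–(9) are continuous affine functions of $\Phi(z)\in L^2$, and they vanish at $u$ because $I(u)=0$. Thus Lemma 3(a) applies and gives $z^k\to z^*$. Therefore $u=\Phi(z^*)$ on $(0,1)$. This proves uniqueness, and $u^1=y^*$ there. ∎

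The closest earlier results concern ordinary equations. Fuller's example [2] shows that an optimal control of a polynomial problem need not be piecewise continuous. Sussmann [3] proved that, for a real-analytic system with one bounded input entering linearly, a point reachable by a measurable control is also reachable by a control analytic on an open dense set of times. He extended this to compact subanalytic control sets in [4]. He also showed in [3] that no such statement holds for $C^\infty$ data, by building the system from the desired control.

Theorems 1–3 show that with two incommensurable constant delays the statement already fails for polynomial data, and that one system serves for all $y^*$. For rational $\omega$, the method of steps turns (1) into an ordinary polynomial system with several inputs. By [4], the irrationality assumption therefore cannot be dropped; the proofs above do not use this remark.

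Positive regularity results for linear analytic delay systems go back to Banks and Jacobs [5]. The special difficulties of incommensurable delays are known from the relaxation theory of delayed controls [6].

Two ideas in the proofs come from other fields. The function $d^*$ is the upper invariant graph of a pinched skew product over a rotation, a construction familiar from strange nonchaotic attractors [7, 8]. Storing a sequence in the itinerary of one real number is classical in symbolic dynamics and in analog computation [9]. I have not found these two ideas combined to prescribe an optimal control.
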